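\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gm}{\mathfrak{m}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\pop}{\nu_{\mathrm{pop}}}

\title{A Short Proof of the Mean-Field Generalisation Bound\\ for Learning Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feedback controls given by mean-field neural networks, trained backwards in time on $n$ sample paths with an entropy penalty. Baros, Cohen and Reisinger bound the generalisation error of this scheme at rate $n^{-1}$ by differentiating the minimisers with respect to the data. We obtain the bound by comparing two minimisers with their midpoint. Over a horizon $T$, the argument needs $4T+4$ moments of the environment in place of $4T+14$, and it extends to ReLU networks. We make explicit two hypotheses that are implicit in the original work, as well as the dependence of the constant on the regularisation and on the environment. Examples show that the bound is false without any one of these qualifications.
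\end{abstract}

\section{Introduction}
\subsection{Motivation}
A controller who has observed $n$ paths of an uncontrolled environment $Z$ can choose a policy by minimising its average cost along those paths. Reppen and Soner \cite{RS} show that a sufficiently rich policy then learns to anticipate the sample, so that its training cost is misleading. As a remedy, Baros, Cohen and Reisinger \cite{BCR} fit one mean-field network at each of the $T$ decision times, penalising relative entropy with weight $\sigma^2/2\beta^2$. Their main result \cite[Theorem 16]{BCR} is the following bound on the expected gap between test and training cost:
\begin{equation}\label{target}
\gen\le \frac{c}{n}\,\frac{2\beta^2}{\sigma^2}\,\E\big[(1+|Z|)^A\big]\qquad\text{for some }A\le 4T+14.
\end{equation}
The proof passes through a fixed-point equation for the minimisers, an exact expansion of the error in functional derivatives, and twelve auxiliary lemmas, including a spectral analysis of Hilbert--Schmidt operators. Our aim is to reach \eqref{target} by elementary means.

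\subsection{Current Literature}
The link between \emph{stability and generalisation} that we use is due to Bousquet and Elisseeff \cite{BE}, who also treat entropy penalties. Adding the optimality inequalities of two strongly convex problems is the standard way to prove stability; see also Shalev-Shwartz et al.\ \cite{SSSS}. Kutin and Niyogi \cite{KN} allow stability to fail on a rare event, an idea that we borrow.

For \emph{mean-field networks}, Aminian, Cohen and Szpruch \cite{ACS} obtain the rate $n^{-1}$ in supervised learning, using the calculus later adopted in \cite{BCR}. The argument closest to ours is that of Aminian et al.\ \cite{AHRSC}. They already avoid differentiating the minimiser, by combining convexity with the symmetrised Kullback--Leibler divergence. Their setting is a single convex problem with bounded neurons and a Lipschitz loss. Here there are $T$ coupled problems, with no joint convexity, and the neurons, costs and data are unbounded.

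Our \emph{entropy inequality} is a weighted Pinsker inequality in the spirit of Bolley and Villani \cite{BV}, derived from a pointwise estimate found in Tops{\o}e \cite{To}. The \emph{backward scheme} is of the type analysed by Hur\'e et al.\ \cite{HPBL}. Comparing such a scheme with a baseline policy through a telescoping sum is familiar from Bagnell et al.\ \cite{BKNS}; we use this device to bound entropies.

\subsection{Main Contributions}
Write $\kappa:=2\beta^2/\sigma^2$ and $\mu:=\E[(1+|Z|)^4]$.
\begin{itemize}
\item We prove \eqref{target} for $|\gen|$, for all $n$, with $A=4T+4$ (Theorem \ref{main}). The regularising potential need only outgrow $|\theta|^4$, where \cite{BCR} requires $|\theta|^8$. No result of \cite{BCR} or \cite{ACS} is used, and the only theorem quoted is the Marcinkiewicz--Zygmund inequality.

\item We clarify the statement, which is false if read literally. It needs control of second derivatives, used but not assumed in \cite{BCR}, and the convention that the reference control is a network of finite entropy. The constant $c$, unspecified in \cite{BCR}, is here a polynomial in $\kappa\mu$. We show that neither hypothesis can be dropped, and that $c$ cannot in general be independent of $\beta$ or of the law of $Z$.

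\item We extend the result to the ReLU activation and, with a different exponent $A$, to all reference controls of linear growth.
\end{itemize}

Section \ref{formulation} fixes the setting. Section \ref{existence} derives the midpoint inequality and a moment bound, Section \ref{stability} turns these into a pathwise stability estimate, and Section \ref{bounding} takes expectations. Together with the chain-rule computation in Appendix \ref{inequalities}, this is the whole proof. It does not rely on the examples in Section \ref{examples} or the extensions in Appendix \ref{extensions}.

\section{Problem Formulation}\label{formulation}
\subsection{Mean-Field Controls and Backward Minimisation}
States, actions, environment values and parameters lie in subsets $\mathcal X,\mathcal U,\mathcal Z,\Theta$ of Euclidean spaces. A probability measure $m\in\mathcal P_2(\Theta)$ defines the feedback control
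\[
u_m(x):=\int_\Theta\phi(x,\theta)\,m(\mathrm d\theta)\in\mathcal U .
\]
Given measures $\mathbf m=(m_0,\dots,m_{T-1})$ and a path $z=(z_1,\dots,z_T)\in\mathcal Z^T$, the state evolves by
\begin{equation}\label{dynamics}
X_{s+1}=h_s\big(X_s,u_{m_s}(X_s),z_{s+1}\big).
\end{equation}
A fixed reference vector $\mathbf m^\rf$ generates states $X_t^\rf(z)$ from $X_0^\rf=x_0$. Writing $m_{>t}:=(m_{t+1},\dots,m_{T-1})$, we define the cost-to-go
\[
Q_t(m_t,m_{>t};z):=\sum_{s=t}^{T-1}c_s\big(X_s,u_{m_s}(X_s)\big)+\Phi(X_T),
\]
where \eqref{dynamics} is started from $X_t=X_t^\rf(z)$. We abbreviate this to $Q_t(\mathbf m;z)$. Thus $Q_T=\Phi(X_T^\rf)$, and the total cost is $\ell(\mathbf m,z):=Q_0(\mathbf m;z)$.

Let $Z^{(1)},\dots,Z^{(n)}$ be independent paths with law $\pop$ and empirical measure $\nu_n$. Let $\gamma$ be the probability measure with density proportional to $\exp(-\Gamma/\sigma^2)$, and put $H(m):=\mathrm{KL}(m\|\gamma)$. The \emph{Gibbs vector} $\gm=\gm(\nu_n)$ is constructed for $t=T-1,\dots,0$ by letting $\gm_t$ minimise
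\begin{equation}\label{problem}
J_t(m):=F_t(m)+\frac1\kappa H(m),\qquad F_t(m):=\int Q_t(m,\gm_{>t};z)\,\nu_n(\mathrm dz),
\end{equation}
over $\mathcal P_2(\Theta)$. Its generalisation error is
\[
\gen:=\E\Big[\int\ell(\gm,z)\,\pop(\mathrm dz)-\int\ell(\gm,z)\,\nu_n(\mathrm dz)\Big].
\]

\subsection{Assumptions}
Set $V(\theta):=1+|\theta|^2$ and $w(z):=1+|z|$. We write $y=(x,u)$, or $y=x$ in the case of $\Phi$, and $D$ for derivatives in these variables. Conditions on derivatives are understood on open sets containing $\mathcal X$ and $\mathcal U$.

\begin{assumption}\label{ass}
There is a constant $C$ such that, for every $t<T$:
\begin{enumerate}[(i)]
\item $Q_t$ is nonnegative and convex in $m_t$;
\item each $f\in\{c_t,\Phi\}$ satisfies $|f(y)|\le C(1+|y|^2)$ and $|Df(y)|\le C(1+|y|)$;
\item $h_t$ is continuous and $C$-Lipschitz in $y$, with $|Dh_t|\le C$ and $|h_t(y,z)|\le C(1+|y|+|z|)$;
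\item $|\phi(x,\theta)|\le C(1+|x|)V(\theta)$;
\item $\Gamma(\theta)/|\theta|^p\to\infty$ as $|\theta|\to\infty$, for some $p\ge4$;
\item each $f\in\{c_t,\Phi,h_t(\cdot,z)\}$ satisfies
\[
|Df(y)-Df(y')|\le C(1+|y|+|y'|)\,|y-y'|,
\]
while $D\phi(\cdot,\theta)$ is bounded by $CV(\theta)$ and is $CV(\theta)^2$-Lipschitz;
\item $H(m_t^\rf)\le C$.
\end{enumerate}
\end{assumption}

\begin{remark}
These conditions relate to those of \cite{BCR} as follows.
\begin{itemize}
\item Items (i)--(v) are \cite[Assumption 9]{BCR}, without its $\mathcal C^2$ requirement in the measure. We do not need the Markov property of the state.
\item Item (vi) supplies the bounds on second derivatives that are used without comment in \cite[Lemmas 22, 24, 26 and 27]{BCR}. For a neuron $a\varsigma(\omega\cdot x+b)$, the condition on $\phi$ holds when $\varsigma'$ and $\varsigma''$ are bounded.
\item Item (vii) is how we read the conventions of \cite{BCR}. That paper treats the reference as a network control in the proof of its Theorem 11, and confines itself to measures of finite entropy in its Section 2.4. Other reference controls are covered by Proposition \ref{anyref}.
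\end{itemize}
\end{remark}

\subsection{Basic Estimates}
From now on $C\ge1$ may change from line to line. It depends only on $T$, $x_0$, $\gamma$, the dimensions and the constants in Assumption \ref{ass}, and never on $n$, $\beta$ or $\pop$. For a signed measure $\eta$ and for $B\ge1$, let
\[
\|\eta\|_V:=\int V\dd|\eta|,\qquad \mathcal M_B:=\Big\{m\in\mathcal P_2(\Theta):\int V^2\dd m\le B\Big\}.
\]
The letter $K$ stands for any quantity $CB^N$, with $N$ depending only on $T$. Jensen's inequality and (v) give
\begin{equation}\label{DV}
\int V^2\dd m\le H(m)+\log\int e^{V^2}\dd\gamma\le H(m)+C .
\end{equation}
We need three estimates on the cost-to-go, which are proved in Appendix \ref{inequalities}.

\begin{lemma}\label{sens}
Let $\mathbf m,\mathbf m'$ have entries in $\mathcal M_B$, and put $\delta_s:=\|m_s-m_s'\|_V$. For every path $z$, which we suppress from the notation,
\begin{gather}
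|Q_t(\mathbf m)|\le Cw^2\prod_{s\ge t}\int V^2\dd m_s,\label{growth}\\
|Q_t(\mathbf m)-Q_t(\mathbf m')|\le Kw^2\sum_{s\ge t}\delta_s,\label{first}\\
\big|Q_t(m_t',m_{>t})-Q_t(m_t,m_{>t})-Q_t(m_t',m'_{>t})+Q_t(m_t,m'_{>t})\big|\le Kw^4\,\delta_t\sum_{s>t}\delta_s.\label{second}
\end{gather}
\end{lemma}

\section{Existence and Moments of Minimisers}\label{existence}
One inequality will give existence, uniqueness and stability.

\begin{lemma}\label{midpoint}
Let $F:\mathcal P_2(\Theta)\to[0,\infty)$ be convex, and let $J:=F+H/\kappa$. If $m,m'\in\mathcal M_B$ have finite entropy, then
\[
\|m-m'\|_V^2\le4B\kappa\,\big(J(m)+J(m')-2\inf J\big).
\]
\end{lemma}
\begin{proof}
Let $f,f'$ be the densities of $m,m'$ with respect to $\gamma$, and let $\bar m:=(m+m')/2$. For $|x|\le1$ we have $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$, as the power series shows. Take $x=(f-f')/(f+f')$, multiply by $f+f'$ and integrate. Using also the convexity of $F$, we get
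\[
\int\frac{(f-f')^2}{f+f'}\dd\gamma\le2\big(H(m)+H(m')-2H(\bar m)\big)\le2\kappa\big(J(m)+J(m')-2J(\bar m)\big).
\]
By Cauchy--Schwarz, $\|m-m'\|_V^2$ is at most the left-hand side times $\int V^2(f+f')\dd\gamma\le2B$.
\end{proof}

\begin{theorem}\label{gibbs}
Under Assumption \ref{ass}, the Gibbs vector exists and is unique. Its entries satisfy
\begin{equation}\label{moments}
\int V^2\dd\gm_t\le C\Big(1+\kappa\int w^2\dd\nu_n\Big).
\end{equation}
\end{theorem}
\begin{proof}
Suppose $\gm_{>t}$ has been constructed. Since $F_t\ge0$ and $J_t(\gamma)<\infty$, there is a minimising sequence for $J_t$ with bounded entropy. It lies in some $\mathcal M_B$ by \eqref{DV}, so it is Cauchy for $\|\cdot\|_V$ by Lemma \ref{midpoint}. Now $F_t$ is a continuous function of the $n$ actions $u_m(X_t^\rf(Z^{(i)}))$, and $H$ is lower semicontinuous by Fatou's lemma. Hence the limit is a minimiser, and Lemma \ref{midpoint} shows that there is no other.

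To prove \eqref{moments}, we compare $\gm_t$ with $m_t^\rf$, which steers $X_t^\rf$ to $X_{t+1}^\rf$. With $R_t:=\int Q_t(\gm;z)\,\nu_n(\mathrm dz)$, the inequality $J_t(\gm_t)\le J_t(m_t^\rf)$ reads
\[
R_t+\frac1\kappa H(\gm_t)\le\int c_t\big(X_t^\rf,u_{m_t^\rf}(X_t^\rf)\big)\dd\nu_n+R_{t+1}+\frac1\kappa H(m_t^\rf).
\]
Summing over $t$ and discarding $R_0\ge0$ gives
\[
\sum_tH(\gm_t)\le\kappa\int\ell(\mathbf m^\rf,z)\,\nu_n(\mathrm dz)+\sum_tH(m_t^\rf).
\]
The claim follows from (vii), \eqref{DV} and \eqref{growth}.
\end{proof}

\section{Stability under Resampling}\label{stability}
Let $Z^{(0)}\sim\pop$ be independent of the sample. Let $\gm'$, $F_t'$ and $J_t'$ be the objects obtained when $Z^{(0)}$ replaces $Z^{(1)}$. We write
\[
w_i:=w(Z^{(i)}),\qquad S:=\frac1{n+1}\sum_{i=0}^nw_i^4,\qquad\Delta:=\ell(\gm,Z^{(0)})-\ell(\gm',Z^{(0)}).
\]

\begin{theorem}\label{stable}
Under Assumption \ref{ass}, there is an $N$ depending only on $T$ such that, for every sample,
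\begin{equation}\label{two}
|\Delta|\le C(1+\kappa S)^T\,w_0^2\qquad\text{and}\qquad|\Delta|\le C(1+\kappa S)^N\,\frac\kappa n\,w_0^2\,(w_0^2+w_1^2).
\end{equation}
\end{theorem}
\begin{proof}
Both empirical measures integrate $w^4$ to at most $2S$. By \eqref{moments}, all entries of $\gm$ and $\gm'$ therefore lie in $\mathcal M_B$ with $B:=C(1+\kappa S)$. The first bound now follows from \eqref{growth}.

Put $\delta_t:=\|\gm_t-\gm_t'\|_V$. Apply Lemma \ref{midpoint} to the pair $\gm_t,\gm_t'$, once with $J_t$ and once with $J_t'$, and average. The entropies cancel, leaving
\begin{equation}\label{cancel}
\delta_t^2\le2B\kappa\,\big[(F_t-F_t')(\gm_t')-(F_t-F_t')(\gm_t)\big].
\end{equation}
The two objectives differ through the later controls and through one path:
\begin{align*}
F_t-F_t'&=\int\big[Q_t(\cdot,\gm_{>t};z)-Q_t(\cdot,\gm'_{>t};z)\big]\,\nu_n(\mathrm dz)\\
&\quad+\frac1n\big[Q_t(\cdot,\gm'_{>t};Z^{(1)})-Q_t(\cdot,\gm'_{>t};Z^{(0)})\big].
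\end{align*}
Insert this in \eqref{cancel}, using \eqref{second} for the first term and \eqref{first} for the second. After cancelling a factor $\delta_t$,
\begin{equation}\label{recursion}
\delta_t\le K\kappa S\sum_{s>t}\delta_s+\frac{K\kappa}{n}(w_0^2+w_1^2).
\end{equation}
Since $\kappa S\le B$, backward induction yields $\sum_t\delta_t\le K\kappa(w_0^2+w_1^2)/n$. The second bound follows from \eqref{first} with $t=0$.
\end{proof}

Inequality \eqref{cancel} is valid for any two samples. By backward induction it shows that the Gibbs vector depends continuously on the sample, so the quantities above are measurable.

\section{The Generalisation Bound}\label{bounding}
The exponent $N$ in \eqref{two} may be large, so integrating the second bound directly would cost too many moments. We use it only when $S$ is near its mean.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, let $\pop\in\mathcal P_{4T+4}(\mathcal Z^T)$, and put $\mu:=\E_{Z\sim\pop}[(1+|Z|)^4]$. For all $n\ge1$ and $\beta>0$,
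\[
|\gen|\le\frac cn\,\frac{2\beta^2}{\sigma^2}\,\E_{Z\sim\pop}\big[(1+|Z|)^{4T+4}\big],\qquad c:=C(2+\kappa\mu)^N,
\]
where $N$ depends only on $T$. In particular, the generalisation error is $O(n^{-1})$.
\end{theorem}
\begin{proof}
All the losses involved are integrable, by \eqref{growth} and \eqref{moments}. The expected test cost is $\E[\ell(\gm,Z^{(0)})]$. By exchangeability, the expected training cost is $\E[\ell(\gm,Z^{(1)})]=\E[\ell(\gm',Z^{(0)})]$. Hence $\gen=\E[\Delta]$.

Let $M:=2+\kappa\mu$ and $G:=\{\kappa|S-\mu|\le1\}$. On $G$ we have $1+\kappa S\le M$, so the second bound in \eqref{two} gives
\[
\E\big[|\Delta|\mathbf 1_G\big]\le CM^N\frac\kappa n\,\mu .
\]
Outside $G$ we have $1+\kappa S\le M\kappa|S-\mu|$, and we use the first bound with $w_0^2\le w_0^4$. As $S$ is symmetric in the $n+1$ paths, the factor $w_0^4$ may be replaced by $S$ under the expectation. Thus
\[
\E\big[|\Delta|\mathbf 1_{G^c}\big]\le C\,\E\big[S(1+\kappa S)^T\mathbf 1_{G^c}\big]\le CM^{T+1}\kappa^T\,\E\big[|S-\mu|^{T+1}\big].
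\]
By the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT}, the mean $\bar\xi$ of $k$ independent copies of a random variable $\xi$ satisfies $\E|\bar\xi-\E\xi|^r\le C_rk^{-r/2}\E|\xi|^r$ for every $r\ge2$. Taking $r=T+1$ gives
\[
\E\big[|S-\mu|^{T+1}\big]\le\frac Cn\,\E\big[w_0^{4T+4}\big].
\]
Finally, $1\le\mu\le\E[w_0^{4T+4}]$, and so $\kappa^T\le\kappa M^{T-1}$. Adding the two contributions and enlarging $N$ completes the proof.
\end{proof}

\begin{remark}
Two points concern the constant.
\begin{itemize}
\item It is uniform over all $\beta$ and $\pop$ for which $\kappa\mu$ stays bounded. By H\"older's inequality one may also take $c=C(2+\kappa)^N$, which is free of $\pop$, if the exponent $4T+4$ is raised by $4N$.
\item The sum in \eqref{recursion} records that resampling a path moves $\gm_{>t}$, and hence moves the objective at time $t$. The derivative formula in \cite[Lemma 30]{BCR} has no such term. This effect is what forces $c$ to depend on $\beta$ in Example \ref{exconstant}. We therefore make no claim about the scaling $\beta\propto n^{1/4}$ in \cite[Section 5.1]{BCR}, whose derivation holds $c$ fixed as $\beta$ grows.
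\end{itemize}
\end{remark}

\section{Counterexamples to Stronger Statements}\label{examples}
Throughout this section $\Theta=\R$, $\sigma=1$ and $\Gamma(\theta)=\theta^{10}$, so that (v) holds with $p=8$. Running costs vanish, transitions are linear, and the state is Markov. The neuron is either $\phi=\theta$, a constant activation, or $\phi=\theta x$, a linear layer with one trainable gain. In both cases a measure acts only through its mean, and we write $y_t$ for the mean at time $t$.

Let $\psi(s)$ be the mean of the probability measure proportional to $e^{s\theta}\gamma(\mathrm d\theta)$. The function $\psi$ is smooth, odd and increasing, with $v:=\psi'(0)>0$. Laplace's method gives $\psi(s)\sim(s/10)^{1/9}$ as $s\to\infty$. These tilted measures minimise entropy for a given mean $y$, and the minimal entropy has derivative $\psi^{-1}(y)$. So if $F_t$ is a convex differentiable function $f$ of the mean, then the mean of $\gm_t$ is the unique solution of
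\begin{equation}\label{foc}
\psi^{-1}(y_t)+\kappa f'(y_t)=0 .
\end{equation}
In the first two examples $m_t^\rf=\gamma$, so the reference actions are zero. There $\xi$ denotes a uniform random sign and $\bar\xi$ its sample mean.

\subsection{Regularity of the Costs}
\begin{example}
\emph{Without (vi), the rate $n^{-1}$ can fail for a bounded environment.} Take $T=2$, $\phi=\theta$ and $Z=(\xi,0)$. The state records $\xi$ and the actions $y=(y_0,y_1)$, and
\[
\Phi=\Lambda\big(1+(y_0-\xi)^2+(y_1-\xi)^2\big)-g(y),\qquad g(y):=\chi(y)\,y_0y_1\sqrt{\log(1/|y|)} .
\]
Here $\chi\ge0$ is smooth, equals $1$ near the origin, and vanishes for $|y|\ge1/2$. The function $g$ is $\mathcal C^1$, and $\partial_0^2g$ and $\partial_1^2g$ are bounded and continuous, with value $0$ at the origin. For large $\Lambda$, the cost $\Phi$ is thus nonnegative, and is convex and $\mathcal C^2$ in each action separately. All of \cite[Assumption 9]{BCR} holds.

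We have $\gen=2\Lambda\,\E[\bar\xi(y_0+y_1)]$. Since $g(0,\cdot)=0$, equation \eqref{foc} becomes
\begin{align*}
\psi^{-1}(y_1)+2\kappa\Lambda y_1&=2\kappa\Lambda\bar\xi,\\
\psi^{-1}(y_0)+\kappa\big[2\Lambda y_0-\partial_0g(y_0,y_1)+\partial_0g(0,y_1)\big]&=\kappa\big[2\Lambda\bar\xi+\partial_0g(0,y_1)\big].
\end{align*}
The left-hand sides are increasing in $y_1$ and $y_0$ respectively, vanish at zero, and have uniformly bounded slope near zero. Also $\partial_0g(0,y_1)=\chi(0,y_1)\,y_1\sqrt{\log(1/|y_1|)}$. Hence $y_0$ and $y_1$ have the sign of $\bar\xi$, and for small $\bar\xi$ we have $|y_1|\asymp|\bar\xi|$ and $|y_0|\gtrsim|\bar\xi|\sqrt{\log(1/|\bar\xi|)}$. By the central limit theorem, $\gen\gtrsim\sqrt{\log n}/n$ as $n\to\infty$.
\end{example}

\subsection{Dependence of the Constant}
\begin{example}\label{exconstant}
\emph{Under Assumption \ref{ass}, the constant in \eqref{target} cannot be independent of $\beta$, nor of $\pop$.} Fix $2\le L\le T$. Take $\phi=\theta x$ and $Z_1=(\xi,R)$ with $R\ge0$ deterministic, the rest of $Z$ being zero. The state holds a coordinate equal to $1$, the pair $(\xi,R)$, and two registers in $\R^T$ and $\R^L$, initially zero.

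The action at time $t$ is $y_t$ times the state, so its first coordinate is $y_t$. The transition copies this number to slot $t$ of the first register and, if $t<L$, of the second. If $t\ge L$, it replaces the second register by the corresponding block of the action, which multiplies it by $y_t$. The registers finish at $(y_t)_{t<T}$ and $(y'_j)_{j<L}$, where $y'_j=Py_j$ and $P:=\prod_{t\ge L}y_t$. When $T=L$, we have $P=1$ and the neuron $\phi=\theta$ serves equally well.

Let $\rho$ be smooth, even and convex, with $\rho''$ bounded, $\rho=0$ on $[-1,1]$, and $\rho(s)\ge s^2$ for large $|s|$. Set
\[
\Phi=\Lambda+\xi^2-\xi(y_0+y_{L-1})+\sum_{j<L}\big(\rho(y_j)+\rho(y_j')\big)-\sum_{j<L-1}y_jy'_{j+1}+\sum_{t\ge L}(y_t-R)^2 .
\]
This is nonnegative for large $\Lambda$. From any starting state, the products $y_jy'_{j+1}$ are affine in each single mean. So Assumption \ref{ass} and \cite[Assumption 9]{BCR} hold, with constants independent of $\kappa$ and $R$.

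For $t\ge L$, equation \eqref{foc} reads $y_t=\psi(2\kappa(R-y_t))$. Hence $y_t$ is deterministic and at least $\min\{R/2,\psi(\kappa R)\}$. For $j<L$ it reads
\[
\psi^{-1}(y_j)+\kappa\big[\rho'(y_j)+P\rho'(Py_j)\big]=\kappa\big[Py_{j+1}\mathbf 1_{\{j<L-1\}}+\bar\xi\,\mathbf 1_{\{j=0\text{ or }j=L-1\}}\big].
\]
All these $y_j$ have the sign of $\bar\xi$, and $y_0/\bar\xi\to(\kappa v)^LP^{L-1}+\kappa v$ as $\bar\xi\to0$. Since $\gen=\E[\bar\xi(y_0+y_{L-1})]$, it follows that
\[
\liminf_{n\to\infty}\,n\,\gen\ge(\kappa v)^LP^{L-1}.
\]
Taking $T=L$ and $R=0$ shows that $c\gtrsim\kappa^{T-1}$. Taking $\kappa=1$, $L=100$ and $T=199$ makes the right-hand side at least of order $R^{1089}$ as $R\to\infty$, whereas $\E[(1+|Z|)^{4T+14}]$ is of order $R^{810}$.
\end{example}

\subsection{Choice of the Reference Control}
\begin{example}\label{exref}
\emph{For an arbitrary linear reference feedback, $4T+14$ moments do not suffice.} Take $n=\kappa=1$, a state $(x,R)\in\R^2$, the scalar neuron $\phi=\theta x$, and $\Phi=x_T^2$. The environment is $Z_1=(\zeta_1,R)$ and $Z_t=(\zeta_t,0)$ for $t>1$. The state at time $1$ is $Z_1$. Thereafter $R$ is constant and $x_{t+1}=u_t+R+\zeta_{t+1}$. We use the reference feedback $u=-R$, so that $x_t^\rf=\zeta_t$. Items (i)--(vi) hold. With $P_s:=\prod_{r=s}^{T-1}y_r$, we have for $t\ge1$
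\[
Q_t=(y_tP_{t+1}\zeta_t+b_t)^2,\qquad b_t:=\sum_{s=t+1}^TP_s(R+\zeta_s).
\]

For large $R$, construct a training path $z^R$ backwards, alongside its Gibbs vector, by setting $\zeta_T=0$ and $\zeta_t=-b_t^{5/6}/P_{t+1}$. Equation \eqref{foc} becomes $\psi^{-1}(y_t)=2b_t^{5/3}(b_t^{1/6}-y_t)$. Thus $0<y_t<b_t^{1/6}$, the left-hand side is $O(b_t^{3/2})$, and $y_t\sim b_t^{1/6}$ as $R\to\infty$. Starting from $b_{T-1}=R$, induction gives $\zeta_t=o(R)$ and $b_{t-1}\sim P_tR\sim b_t^{7/6}$.

Put $\alpha:=(7/6)^{T-2}$. The policy trained on $z^R$ has training cost at most $b_1^2\sim R^{2\alpha}$. On the path $z^\circ$ with $\zeta_1=1$ and all other entries zero, it costs $P_1^2\sim R^{7\alpha/3-2}$. Choose $T$ so large that $2\alpha\ge4T+14$, which also ensures $7\alpha/3-2>2\alpha$. Let $\pop$ give mass $1/2$ to $z^\circ$ and spread the rest over the paths $z^R$, with $\E[R^{2\alpha}]<\infty$ and $\E[R^{7\alpha/3-2}]=\infty$. Then $\pop\in\mathcal P_{4T+14}$, but $\gen=+\infty$.
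\end{example}

\appendix
\section{Inequalities for the Cost-to-Go}\label{inequalities}
\begin{proof}[Proof of Lemma \ref{sens}]
Extend $m\mapsto u_m$ linearly to signed measures $\eta$. By (iv) and (vi),
\begin{equation}\label{ubounds}
|u_\eta(x)|\le C(1+|x|)\|\eta\|_V,\qquad|Du_\eta(x)|\le C\|\eta\|_V,\qquad\mathrm{Lip}(Du_m)\le K\quad(m\in\mathcal M_B).
\end{equation}
Write $Y_s:=(X_s,u_{m_s}(X_s))$ and $Y_T:=X_T$. The first of these bounds and (iii) give
\[
w+|Y_s|+|X_{s+1}|\le C\|m_s\|_V\,(w+|X_s|).
\]
Iterating along the reference control, whose moments are bounded by (vii) and \eqref{DV}, shows that $|X_t^\rf|\le Cw$. Iterating from time $t$ onwards then gives $|Y_s|\le Cw\prod_{r\ge t}\|m_r\|_V$. Since $\|m\|_V^2\le\int V^2\dd m$, the quadratic growth of the costs proves \eqref{growth}.

For $(\lambda,\tau)\in[0,1]^2$, use the measure $m_t+\lambda(m_t'-m_t)$ at time $t$, and $m_s^\tau:=m_s+\tau(m_s'-m_s)$ at times $s>t$. These all lie in $\mathcal M_B$, so $|Y_s|\le Kw$. Let $q(\lambda,\tau)$ be the resulting value of $Q_t$, and put $\varepsilon:=\sum_{s>t}\delta_s$. By the chain rule, $\partial_\lambda q$ is a sum of at most $C$ products
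\begin{equation}\label{product}
g\,A_k\cdots A_1\,u_{m_t'-m_t}(X_t^\rf),\qquad 0\le k\le2T.
\end{equation}
Here $g$ is a partial gradient of a cost at some $Y_s$. Each $A_i$ is either a partial Jacobian of some $h_r$ at $Y_r$, or $Du_{m_r^\tau}(X_r)$ with $r>t$. We have $|g|\le Kw$ and $|A_i|\le K$, and the last factor is at most $Cw\delta_t$.

The derivative $\partial_\tau q$ has the same form, with last factor $u_{m_r'-m_r}(X_r)$ for some $r>t$. So does $\partial_\tau Y_s$, without the factor $g$. Therefore
\[
|\partial_\lambda q|\le Kw^2\delta_t,\qquad|\partial_\tau q|\le Kw^2\varepsilon,\qquad|\partial_\tau Y_s|\le Kw\varepsilon .
\]
The first two bounds prove \eqref{first}. The third, with (vi) and \eqref{ubounds}, shows that $g$ and every $A_i$ are Lipschitz in $\tau$ with constant $Kw^2\varepsilon$. The last factor in \eqref{product} does not depend on $\tau$. Changing one factor at a time, we obtain
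\[
|\partial_\lambda q(\lambda,1)-\partial_\lambda q(\lambda,0)|\le Kw^4\delta_t\varepsilon,
\]
and integration over $\lambda$ gives \eqref{second}.
\end{proof}

\section{Further Networks and Reference Controls}\label{extensions}
The ReLU activation is mentioned in \cite[Remark 10]{BCR}, although \cite[Lemma 22]{BCR} needs a bounded second derivative. We can include it, because the constant in our stability estimate may grow arbitrarily fast in $B$.

\begin{proposition}
Let $\phi(x,\theta)=a\max\{\omega\cdot x+b,0\}$, where $\theta=(a,\omega,b)$ ranges over a Euclidean space, and let $\Gamma$ be bounded below. Then Theorem \ref{main} holds without the condition on $\phi$ in (vi), with $c$ a nondecreasing function of $\kappa\mu$.
\end{proposition}
\begin{proof}
In this proof $K$ may be any nondecreasing function of $B=C(1+\kappa S)$. The bound \eqref{growth} and Theorem \ref{gibbs} use no derivative of $\phi$, and the second bound in \eqref{two} is needed only where $B\le CM$. It is therefore enough to verify \eqref{ubounds} for entries of $\gm$ and $\gm'$, their mixtures and their differences.

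Suppose that $m$ has Lebesgue density at most $Ke^{-|\theta|^2}$. Then
\[
Du_m(x)=\int a\,\omega^\top\mathbf 1_{\{\omega\cdot x+b>0\}}\,m(\mathrm d\theta).
\]
The integrand is bounded by $V$. The indicators at $x$ and $x'$ differ only for $b$ in an interval of length at most $|\omega||x-x'|$. These two facts give \eqref{ubounds}.

We prove the density bound for $\gm_t$ by backward induction, using the usual first-order condition (compare \cite{HRSS}); the argument for $\gm_t'$ is identical. Given the bound for $\gm_{>t}$, formula \eqref{product} shows that the derivative of $F_t$ at $\gm_t$ in the direction $m-\gm_t$ is $\int\Psi\dd(m-\gm_t)$, for a function $\Psi$ with $|\Psi|\le KSV$. Minimality of $\gm_t$ and convexity of $H$ imply
\[
\kappa\int\Psi\dd(m-\gm_t)+H(m)-H(\gm_t)\ge0\qquad\text{for all }m\in\mathcal P_2(\Theta).
\]
So $\gm_t$ minimises $\kappa\int\Psi\dd m+H(m)$, and is therefore proportional to $e^{-\kappa\Psi}\gamma$. Since $\kappa|\Psi|\le KV$, Jensen's inequality bounds the normalising constant below by $\exp(-K\int V\dd\gamma)$. The density of $\gm_t$ is thus at most $K\exp(KV-\Gamma/\sigma^2)$, and (v) gives the required bound.
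\end{proof}

\begin{proposition}\label{anyref}
In place of (vii), allow any reference control with $|X_t^\rf(z)|\le Cw(z)$. Then Theorem \ref{main} holds with $4T+4$ replaced by $4r$, where $r:=\max\{2,(1+4/p)^T\}$.
\end{proposition}
\begin{proof}
Put $B_t:=\int V^2\dd\gm_t$ and $\Pi_t:=(1+\kappa S)\prod_{s\ge t}B_s$. Comparing $\gm_t$ with $\gamma$ and using \eqref{growth}, we find $H(\gm_t)\le\kappa F_t(\gamma)\le C\Pi_{t+1}$. By (v), inequality \eqref{DV} also holds with $V^{p/2}$ in place of $V^2$. Jensen's inequality then gives $B_t\le C\Pi_{t+1}^{4/p}$. Hence $\Pi_t\le C\Pi_{t+1}^{1+4/p}$, and so $\prod_tB_t\le C(1+\kappa S)^{r-1}$. The same holds for $\gm'$.

Theorem \ref{stable} now follows with $B=C(1+\kappa S)^{r-1}$, and with exponent $r-1$ in place of $T$ in its first bound. The proof of Theorem \ref{main} applies with $r$ in place of $T+1$.
\end{proof}

For the potential $\Gamma(\theta)=|\theta|^2+\epsilon e^{|\theta|}$ suggested in \cite[Remark 17]{BCR}, every $p$ is admissible, so eight moments suffice at every horizon. For polynomial potentials, Example \ref{exref} shows that exponential growth of the exponent in $T$ cannot in general be avoided.

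\end{document}
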